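# Private Outsourcing of Arbitrary Metrics: Stretch Θ(log log n) Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

To outsource *Bayesian optimization* (BO), the holder of a sensitive dataset wants to disclose the distances between its records while preserving *differential privacy* (DP). We determine how accurately this can be done for $n$ records in an arbitrary metric space, when neighboring datasets move one record by one unit. If distances may be stretched by a factor $K$, the optimal additive error under $(\epsilon,\delta)$-DP is $n^{2^{-\Theta(K)}}/\epsilon$, up to logarithmic factors. In particular, stretch $\Theta(\log\log n)$ is necessary and sufficient for polylogarithmic error. The upper bound is attained in polynomial time and assumes nothing about dimension or geometry. The lower bound hides nested fingerprinting codes in a graph of high girth. Under pure DP the optimal error is instead $n^{\Theta(1/K)}/\epsilon$, so polylogarithmic error requires exponentially larger stretch. A single release also yields a regret bound for every Lipschitz objective.

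## 1. Introduction

Kharkovskii et al. (2020) introduced *outsourced* BO. A *curator* owns sensitive records and publishes a private transformation of them. A *modeler* uses the transformed data to choose which records to evaluate. They observed that an isotropic *Gaussian process* (GP) sees its inputs only through their distances, and they asked which transformation preserves both these distances and DP.

Their proposal is a random projection of Euclidean data without added noise. That mechanism is not differentially private (Section 3.1), but projection followed by noise is (Kenthapadi et al., 2013; Stausholm, 2021). Both approaches rely on Euclidean geometry, which many datasets lack:

(a) A hospital wants to hide a simultaneous unit change in all of a patient's measurements. The relevant distance is the maximum norm.

(b) A biobank compares sequences by edit distance.

(c) A bank compares customers by an earth mover's distance between their transaction histories.

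The only method we know that covers every metric adds Gaussian noise to each distance. One record affects $n-1$ distances, so the error is $\tilde O(\sqrt n/\epsilon)$. This leaves the general question open: *How accurately can the pairwise distances of an arbitrary dataset be released under DP?*

We answer it up to logarithmic factors in the additive error and a constant factor in the stretch $K$ (Section 3). For $K$ above an absolute constant, the answer is as follows.

| Privacy | Optimal additive error | Stretch needed for polylogarithmic error |
|---|---|---|
| $(\epsilon,\delta)$-DP (Theorems 1 and 2) | $n^{2^{-\Theta(K)}}/\epsilon$ | $\Theta(\log\log n)$ |
| $\epsilon$-DP (Theorem 3) | $n^{\Theta(1/K)}/\epsilon$ | $\Theta(\log n/\log\log n)$ |

The first row is our main result. Merely storing a metric with stretch $K$ takes $n^{\Theta(1/K)}$ bits per record (Thorup & Zwick, 2005), and pure DP pays for these bits. Approximate DP does not. At stretch $O(\log\log n)$ it conveys $n^{\Omega(1/\log\log n)}$ bits per record with polylogarithmic error. This is possible because the triangle inequality lets many other records witness the distance between any given two.

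Related works study different release tasks. Huang & Roth (2014) handle general metrics, but release the average distance from a query point to the dataset. Cohen-Addad et al. (2024) release cosine similarities with a Frobenius-norm guarantee. H. Hu et al. (2026) match private points to public ones. Private shortest paths (Sealfon, 2016) have also been studied with stretch (Ghazi et al., 2022). There the graph is public and neighbors differ by one unit of total edge weight, whereas here each of $n-1$ distances may change by one unit.

## 2. Notations and Preliminaries

**Problem Setting.** The records are indexed by $[n]$, with $n\ge4$. The curator holds their metric $D$, whose diameter is at most a public bound $\Phi\ge1$. Distinct records may be at distance zero. The curator publishes estimates $\hat D$ once. The modeler then submits indices $x_t$ and receives $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. As in Kharkovskii et al. (2020), these measurements are treated as non-sensitive.

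**Definition 1.** $\hat D$ is *$(K,a)$-accurate* if $D(x,y)\le\hat D(x,y)\le K D(x,y)+a$ for all $x,y$.

**Differential Privacy.** The next definition covers the movement of one record by at most one unit in any ambient space. It therefore includes the neighboring relation of Kharkovskii et al. (2020).

**Definition 2.** Metrics $D,D'$ are *neighbors* if $|D-D'|\le1$ entrywise and there is a record $z$ such that they agree on all pairs not containing $z$. An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-DP* if
$$P(\mathcal M(D)\in O)\le e^\epsilon P(\mathcal M(D')\in O)+\delta$$
for all neighbors and all events $O$. The case $\delta=0$ is called *pure* or $\epsilon$-DP.

Throughout, $\epsilon\in(0,1]$, $u_+=\max(u,0)$, and $C$ denotes a sufficiently large absolute constant.

**Scales and Averages.** At scale $R$ we use the metric $\rho=\min(D/R,H)$, where $H$ is fixed later. A pair is *near* if $\rho(x,y)\le1$. A graph on $U\subseteq[n]$ *solves* $U$ if it contains every near pair of distinct records of $U$ and all its edges have $\rho<H$.

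For nonempty sets $A,B$, let $\rho(A,B)$ be the average of $\rho$ over $A\times B$. These averages satisfy the triangle inequality. Write $A(z)=\mathbb 1[z\in A]/|A|$. For neighbors differing at $z$,
$$R\,|\rho(A,B)-\rho'(A,B)|\le A(z)+B(z).\tag{1}$$

**Draws.** Our main algorithm accesses the data only through the exponential mechanism (McSherry & Talwar, 2007). A *draw* selects a candidate $o$ from a finite set with probability proportional to $e^{-\lambda\ell(o)}$. The candidate set depends only on earlier draws, while the loss $\ell$ may also depend on $D$.

A draw is *accurate* if the selected loss is within $1/4$ of the minimum. This fails with probability at most $e^{-\lambda/4}$ times the number of candidates. We use two conventions.

- To *estimate* a quantity $\phi\in[0,\phi_{\max}]$, we draw a multiple $\tau$ of $1/4$ in $[0,\phi_{\max}+1]$ with loss $|\tau-\phi-1/2|$. An accurate estimate lies in $[\phi,\phi+1]$.
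- The stop symbol $\bot$ has loss $1/2$. An accurate draw that offers $\bot$ selects a loss of at most $3/4$. It does not select $\bot$ if some candidate has loss $0$.

## 3. Outsourcing an Arbitrary Metric

### 3.1 Transformation via Proxy Sets

We first explain why the original projection cannot serve as a starting point. Apply Algorithm 1 of Kharkovskii et al. (2020) to the neighboring one-dimensional datasets $(-1,0,1)^\top$ and $(-1,1,1)^\top$. In either branch, the output is a positive multiple of the centered dataset times a Gaussian row vector. Its second row is always zero for the first dataset and almost surely nonzero for the second. Their Theorem 1 therefore fails for every $\delta<1$. Y. Hu et al. (2026) discuss a related failure of noise-free projections.

Our transformation represents each record by large public sets of records. By (1), distances between large sets have low sensitivity.

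**Definition 3.** An *$m$-family* on $V$ is a collection $(A_x)_{x\in V}$ of $m$-element subsets of $[n]$ such that each record lies in at most $m$ of them. Two families $A,B$ on $V$ have *slack* $c$ if
$$\rho(A_x,B_y)\le\rho(x,y)+c\qquad\text{for all }x,y\in V.$$

Every $m$-family satisfies
$$\textstyle\sum_xA_x(z)\le1,\qquad\sum_xA_x(z)^2\le1/m.\tag{2}$$

To exploit the second bound, define the *charge* of a draw, for neighbors $D,D'$, as $R^2(\ell_D(o)-\ell_{D'}(o))^2$. Here $o$ is the candidate actually selected.

**Lemma 1.** *Let $\delta\in(0,1/2]$. Suppose that a procedure makes a bounded number of draws, and that its total charge is at most $\Gamma$ for all neighbors and all transcripts. If $R\ge8\lambda\sqrt\Gamma\log(1/\delta)/\epsilon$, then its transcript is $(\epsilon,\delta)$-DP.*

The proof is in Appendix A.1. Charging only selected outcomes is in the spirit of Gupta et al. (2010) and Cohen & Lyu (2023).

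### 3.2 The Curator Part

Fix a failure probability $\beta$ and an integer $1\le k\le\lceil\log_2\log_2n\rceil$. Set
$$H=1600k,\qquad r=384k+5,\qquad\lambda=\lceil C\log(n/\beta)\rceil,\qquad J=80H\lambda.$$
Let $b$ be the least even integer with $b\ge J^2$ and $b^{2^k-1}>n$. Put $m_t=b^{2^t-1}$, so that $m_0=1$, $m_{t+1}=bm_t^2$ and $m_k>n$.

By (2), a proxy of size $m$ can afford about $bm$ partners. The union of their proxies has size $bm^2$ if these are disjoint. Choosing partners by a simple distance threshold would multiply the slack by a constant at each step. The main step of our algorithm increases it only additively.

**Lemma 2 (GROW).** *Let $A$ be an $m$-family and $B$ an $m'$-family on $V$, with $m'\ge m$ and slack $c$. There is a procedure of charge $O(bJ^2)$ with the following guarantee. Outside an event of probability $Jne^{-\lambda}$, if its draws are accurate, it returns one of:*

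*(a) a set $U\subseteq V$ with $|U|\ge|V|/2$, and a graph on $U$ of maximum degree at most $2bm^3$ that contains every near pair of $U$;*

*(b) a set $V'\subseteq V$ with $|V'|\ge|V|/4$, and a $bm^2$-family $A'$ on $V'$ such that $A',B$ have slack $c+8$ on $V'$. Each $A'_x$ is a union of sets from $A$.*

The graph in (a) may contain distant pairs. To remove them we need sets that are close to the records they represent. We call such sets *anchors*, and obtain them for the members of large proxies.

**Lemma 3 (ANCHOR).** *Let $m$ be even, and let $A,B$ be $m$-families on $V$ with slack $16k$. There is a procedure of charge at most $8$ which, if its draws are accurate, returns $U\subseteq\bigcup_xA_x$ with $|U|\ge|V|/8$, together with one of:*

*(a) a graph solving $U$;*

*(b) an $(m^3/2)$-family $(P_x)_{x\in U}$ with $\rho(x,P_x)\le r$.*

In both lemmas, the charge bounds, the degree bound and the family properties hold on every transcript. They do not depend on accuracy or on the slack assumption. The proofs are in Appendices A.2 and A.3.

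**Algorithm 1** (The curator part at scale $R$)

1. Set $V_0=[n]$ with anchors $P_x=\{x\}$, and set $V_1=\dots=V_k=\emptyset$.
2. For $i=0,\dots,k-1$, repeat the following while $V_i\ne\emptyset$.
   - Start with $A_x=B_x=\{x\}$ on $V_i$ and slack $0$.
   - For $t=0,\dots,i$, call GROW to enlarge $A$ from size $m_t$ to $m_{t+1}$. Call it again with the roles exchanged to enlarge $B$. After each call, restrict both families to the returned set.
   - If a call has outcome (a), stop growing. Estimate $\rho(P_x,P_y)$ for each edge of its graph, and keep the edges with estimate at most $2r+2$. Declare $U$ a block.
   - If no call has outcome (a), call ANCHOR. In its outcome (a), declare $U$ a block. In its outcome (b), add $U$ to $V_{i+1}$ with the new anchors.
   - Remove $U$ from $V_i$.
3. For every two blocks, build a separate matching between them. To do so, repeatedly draw from $\bot$ and the cross pairs with both endpoints unmatched, with loss $(6\rho(x,y)-1)_+$, until $\bot$ is selected.
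4. Return the union $G_R$ of the block graphs and the matchings.

The algorithm aborts if a returned set is smaller than its lemma promises. The curator runs it at geometrically increasing scales and gives the edges of $G_R$ length $HR$. It then publishes the shortest-path metric of the union of these graphs.

**Theorem 1.** *For every integer $k\ge1$ and all $\delta,\beta\in(0,1/2]$, there is a polynomial-time $(\epsilon,\delta)$-DP algorithm that publishes a metric $\hat D$. With probability at least $1-\beta$, this metric is $(Ck,a)$-accurate, where*
$$a=\frac{n^{2^{-k}}}{\epsilon}\,\log^C\!\frac{n\Phi}{\beta\delta}.$$
*In particular, stretch $O(\log\log n)$ is achievable with additive error $\epsilon^{-1}\operatorname{polylog}(n\Phi/(\beta\delta))$.*

The proof (Appendix A.4) shows that polylogarithmically many blocks suffice, so the total charge is $b$ times a polylogarithmic factor. Running time counts real-arithmetic operations.

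*Remark 1.* Since $\hat D$ is a metric, the vectors $(\hat D(x,y))_{y\in[n]}$ form a transformed dataset that realizes $\hat D$ in the maximum norm. Applying the theorem of Bourgain (1985) to $\hat D$ gives a private Euclidean embedding with distortion $O(\log n\log\log n)$ and polylogarithmic additive error.

### 3.3 The Modeler Part

The release does not depend on the modeler's objective or kernel. As one use of it, the modeler can run the standard uniform discretization method (see Kleinberg et al., 2019). Given a radius $s$, it chooses a maximal set $\mathcal S$ of records whose pairwise $\hat D$-distances exceed $2Ks+a$. It queries each one $\lfloor T/|\mathcal S|\rfloor$ times and recommends the record $\hat x$ with the best average.

**Corollary 1.** *Let $\hat D$ be $(K,a)$-accurate, and let $f$ be $L$-Lipschitz for $D$. If the records can be covered by $N_s\le T$ balls of $D$-radius $s$, then*
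$$\mathbb E\big[\max_xf(x)-f(\hat x)\big]\le L(2Ks+a)+4\sigma\sqrt{N_s\log(2N_s)/T}.$$

*Proof.* Distinct members of $\mathcal S$ have $D$-distance greater than $2s$, so $|\mathcal S|\le N_s$. By maximality and $D\le\hat D$, the maximizer is within $2Ks+a$ of $\mathcal S$. Each average has Gaussian error of variance at most $2\sigma^2N_s/T$. Twice the expected maximum absolute error is at most the last term. ∎

*Remark 2.* Suppose that $f$ is a centered GP with $\mathbb E(f(x)-f(y))^2\le L_0^2D(x,y)^2$. By a union bound, it is $L_0\sqrt{2\log(n^2/\beta)}$-Lipschitz on the records with probability at least $1-\beta$. One release thus serves all such kernels.

### 3.4 Analysis and Discussion

The doubly exponential trade-off in Theorem 1 is optimal.

**Theorem 2.** *Let $K\ge1$, $n\ge2^{2^{CK}}$ and $\delta\le\epsilon/\sqrt n$. Suppose that an $(\epsilon,\delta)$-DP algorithm is $(K,a)$-accurate with probability at least $2/3$ on every $n$-point metric of diameter at most $n/\epsilon$. Then*
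$$a\ge n^{2^{-CK}}/\epsilon.$$

Every constant stretch therefore forces polynomial error. Stretch below $(\log_2\log_2n)/(2C)$ forces error at least $2^{\sqrt{\log_2n}}/\epsilon$.

The proof (Appendix A.5) lengthens an edge in $O(K)$ stages. At each stage, the change is visible only to records joined to the edge through much rarer edges. A fingerprinting argument (Tardos, 2008; Bun et al., 2014) shows that these records are too few for a private algorithm to notice the change.

*Remark 3.* Theorem 2 also holds for algorithms that see the records themselves as vectors in $\ell_\infty^d$, for sufficiently large $d$ (Appendix A.5).

The condition $\delta>0$ is essential to Theorem 1.

**Theorem 3.** *For every integer $k\ge1$ and $\beta\in(0,1/2]$, some $\epsilon$-DP algorithm is $(Ck,\ \epsilon^{-1}n^{1/k}\log^C(n\Phi/\beta))$-accurate with probability at least $1-\beta$. Conversely, let $1\le K\le(\log n)/C$. Every $\epsilon$-DP algorithm meeting the accuracy requirement of Theorem 2 has $a\ge n^{1/(CK)}/(CK\epsilon)$.*

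The proof (Appendix A.6) uses spanners and a packing argument in the style of Hardt & Talwar (2010). We do not claim that this algorithm is efficient.

## 4. Conclusion and Future Work

We have determined the trade-off between stretch and additive error for privately releasing an arbitrary metric, under both approximate and pure DP. The results are theoretical, and the constants and logarithmic factors in Theorem 1 are too large for direct use. The lower bounds concern distance release and do not show that the regret in Corollary 1 is optimal. It remains to find the exact exponent at each small stretch and an efficient algorithm for pure DP.

## A. Proofs and Derivations

### A.1 Proof of Lemma 1

Fix neighbors $D,D'$ and let $\alpha=2\log(1/\delta)/\epsilon\ge1$. For a single draw, put $\eta(o)=\lambda(\ell_{D'}(o)-\ell_D(o))$. By assumption, $\alpha^2\sum\eta^2\le1/16$ along every transcript. Every candidate has positive probability, so $|\alpha\eta(o)|\le1/4$ for all candidates.

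Take expectations under $D$, conditionally on the past. The privacy loss of the draw is $X=\eta(o)+\log\mathbb Ee^{-\eta}$. For $|u|\le1/4$ we have $e^{u-3u^2}\le1+u-u^2$ and $e^{-u}\le1-u+u^2$. Hence
$$\mathbb Ee^{\alpha X-3\alpha^2\eta^2}\le(1+\alpha\mathbb E\eta-\alpha^2\mathbb E\eta^2)(1-\mathbb E\eta+\mathbb E\eta^2)^\alpha\le e^{(\alpha-\alpha^2)\mathbb E\eta^2}\le1.$$
Iterating over the draws gives $\mathbb Ee^{\alpha\sum X}\le e^{3/16}$. Thus $P(\sum X>\epsilon)\le e^{3/16}\delta^2\le\delta$, which implies $(\epsilon,\delta)$-DP. ∎

### A.2 Proof of Lemma 2

The procedure learns a few tests that all near pairs pass, and samples partners subject to those tests. Its potential argument draws on private multiplicative weights (Hardt & Rothblum, 2010) and graph containers (Kleitman & Winston, 1982). Doubly exponential growth of budgets also appears in parallel connectivity (Andoni et al., 2018).

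**The procedure.** Let $N=|V|$ and $M=bm$. Each $x\in V$ has a list of *partners* and a list of *tests* $(v,\tau)$, both initially empty. Let $A'_x$ be the union of $A_w$ over the current partners $w$ of $x$. Call $x$ *full* if it has $M$ partners.

A pair $\{x,w\}$ of distinct records of $V$ is *available* if neither is full and $A_w\cap A'_x=A_x\cap A'_w=\emptyset$. Its loss is $\mathrm{pen}(x,w)+\mathrm{pen}(w,x)$, where
$$\mathrm{pen}(x,w)=\sum_{(v,\tau)\text{ a test of }x}\big(\rho(A_w,B_v)-\tau-c-1\big)_+.$$

Phase $j=1,2,\dots$ has three steps.

1. Repeatedly draw from $\bot$ and the available pairs. The two members of a selected pair become partners of each other. End this step after $\lceil NM/(2J)\rceil$ pairs, or as soon as at least $N/2$ records are full. If $\bot$ is selected, return outcome (a), consisting of the set $U$ of non-full records and the graph of unavailable pairs in $U$.

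2. For $x,v\in V$, define
$$W_j(x,v)=\frac1M\sum_w\big(\rho(A_w,B_v)-\rho(x,v)-c-3\big)_+,$$
where $w$ ranges over the partners that $x$ gained in this phase. Build a permutation $\pi_j$ of $V$ by $N$ draws. Each draw selects an assignment $x\mapsto v$, with $x$ unassigned and $v$ unused, using the loss $-JW_j(x,v)$.

3. For each $x$, obtain an estimate $\tau$ of $\rho(x,\pi_j(x))$, and give $x$ the test $(\pi_j(x),\tau)$.

Stop after the first phase that ends with at least $N/2$ full records. At most $NM/2$ pairs can be selected, so there are at most $J$ phases. Finally, estimate each
$$\gamma_x=\sum_j\big[W_j(x,\pi_j(x))+W_j(\pi_j^{-1}(x),x)\big]\in[0,2JH].$$
Return outcome (b), where $V'$ consists of the full records whose estimate is at most $2$.

**Sizes.** By disjointness, a full record has $|A'_x|=mM$. Every record lies in at most $m$ sets $A_w$, and each $w$ has at most $M$ partners. Every record therefore lies in at most $mM$ sets $A'_x$, and $A'$ is an $mM$-family on $V'$.

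Likewise, $A'_x$ meets at most $m^2M$ of the sets $A_w$, and $A_x$ meets at most $m^2M$ of the sets $A'_w$. The graph in (a) thus has degree at most $2m^2M=2bm^3$.

**Charge.** Let the neighbors differ at $z$. By (1), $R$ times the change in the loss of $\{x,w\}$ is at most
$$\sum_j\big[A_w(z)+B_{\pi_j(x)}(z)+A_x(z)+B_{\pi_j(w)}(z)\big].$$
This sum has at most $4J$ terms. Each record is in at most $M$ selected pairs, and each $\pi_j$ is a permutation. By Cauchy–Schwarz and (2), step 1 has total charge at most $4J\cdot JM(1/m+1/m')\le8bJ^2$.

Next, $R$ times the change in $W_j(x,v)$ is at most
$$\Big(\mathbb 1[x=z]+\frac1M\sum_wA_w(z)\Big)+\big(\mathbb 1[v=z]+B_v(z)\big).$$
The first bracket sums to at most $2$ over $x$, and the second to at most $2$ over $v$. Each permutation therefore has charge at most $(4J)^2$, and the estimates of the $\gamma_x$ have total charge at most $(8J)^2$. Step 3 has charge at most $2$ per phase. Since $b\ge J^2$, the total is $O(bJ^2)$.

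Assume from now on that all draws are accurate.

**Outcome (a).** If $\{x,w\}$ is near, then every test $(v,\tau)$ of $x$ satisfies
$$\rho(A_w,B_v)\le\rho(w,v)+c\le\rho(x,v)+1+c\le\tau+1+c.$$
Near pairs thus have loss zero, and none is available when $\bot$ is selected. At that time fewer than $N/2$ records are full.

**Slack in outcome (b).** Fix $x,v\in V'$. In phase $j$, consider the first draw that assigns $x$ or uses $v$. The assignment $x\mapsto v$ was a candidate at that draw, so
$$W_j(x,v)\le W_j(x,\pi_j(x))+W_j(\pi_j^{-1}(v),v)+\frac1{4J}.$$
Summing gives $\sum_jW_j(x,v)\le\gamma_x+\gamma_v+1/4\le5$. The set $A'_x$ is a disjoint union of $M$ sets of equal size. Hence
$$\rho(A'_x,B_v)\le\rho(x,v)+c+3+\sum_jW_j(x,v)\le\rho(x,v)+c+8.$$

**Size of $V'$.** For a permutation $\pi$, call $\{x,w\}$ *$\pi$-bad* if
$$\rho(A_w,B_{\pi(x)})>\rho(x,\pi(x))+c+3,$$
or if this holds with $x$ and $w$ exchanged. Let $X_j(\pi)$ count the $\pi$-bad pairs selected in phase $j$. Let $p_{j,s}(\pi)$ be the conditional probability that the $s$-th draw in step 1 of that phase is $\pi$-bad.

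For fixed $j$ and $\pi$, the usual exponential supermartingale gives $\mathbb E\exp\big(X_j(\pi)-2\sum_sp_{j,s}(\pi)\big)\le1$. Take a union bound over the at most $JN^N$ choices of $(j,\pi)$. Outside an event of probability $JN^Ne^{-N\lambda}\le Jne^{-\lambda}$,
$$X_j(\pi)\le2\sum_sp_{j,s}(\pi)+N\lambda\qquad\text{for all }j,\pi.\tag{3}$$
In particular, (3) applies to the adaptively chosen $\pi_j$.

Let $Z$ be the sum of the weights $e^{-\lambda\ell}$ over $\bot$ and the available pairs. Availability only shrinks and losses only grow, so no weight ever increases. Also $e^{-\lambda/2}\le Z\le n^2\le e^{\lambda/2}$.

Step 3 of phase $j$ adds at least $1$ to the loss of every $\pi_j$-bad pair, which at least halves its weight. Put $p_j=\max_sp_{j,s}(\pi_j)$. Comparing with the draw that attains this maximum, phase $j$ multiplies $Z$ by at most $1-p_j/2$. It follows that $\sum_jp_j\le2\lambda$.

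Step 1 makes at most $NM/J$ draws per phase, and $M\ge J^2$. So (3) gives
$$\sum_jX_j(\pi_j)\le\frac{4\lambda NM}J+JN\lambda\le\frac{5\lambda NM}J.$$
Only $\pi_j$-bad pairs contribute to $\sum_xW_j(x,\pi_j(x))$, and each contributes at most $2H/M$. Therefore
$$\sum_x\gamma_x\le\frac{4H}M\sum_jX_j(\pi_j)\le\frac{20H\lambda N}J=\frac N4.$$
At most $N/4$ records have $\gamma_x>1$, and all the others have estimate at most $2$. Thus $|V'|\ge N/2-N/4=N/4$. ∎

### A.3 Proof of Lemma 3

Write $c=16k$, so that $r=24c+5$.

**Clusters.** While some $A_x$ contains at least $m/2$ unclustered records, form a cluster from $m/2$ of them. At the end, more than half of each $A_x$ is clustered. Each record lies in at most $m$ sets $A_x$, so at least $|V|/2$ records are clustered.

A cluster $Q\subseteq A_x$ satisfies
$$\rho(Q,Q)\le2\rho(Q,B_x)\le4\rho(A_x,B_x)\le4c.$$
For each $y\in Q$, estimate $\rho(y,Q)$, and *keep* $y$ if the estimate is at most $8c+1$. By Markov's inequality, at least half of each cluster is kept. Every kept member has $\rho(y,Q)\le8c+1$.

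**Links.** Repeatedly draw from $\bot$ and the unlinked pairs of distinct clusters that both have fewer than $m^2$ links. Use the loss $(\rho(Q,Q')-16c-3)_+$. Link each selected pair, and stop at $\bot$. Linked clusters have $\rho(Q,Q')\le16c+4$.

Suppose that at least half the clusters end with fewer than $m^2$ links. Let $U$ consist of their kept members, and join two members if their clusters are equal or linked. A near pair in distinct clusters gives $\rho(Q,Q')\le16c+3$. This pair of clusters has loss zero, so it was linked before $\bot$ was selected. Every edge has $\rho\le32c+6<H$. The graph therefore solves $U$.

Otherwise, let $U$ consist of the kept members of the clusters with $m^2$ links. Let $P_y$ be the union of the clusters linked to the cluster of $y$. These sets have size $m^3/2$, and each record lies in at most $m^2\cdot m/2$ of them. Moreover, $\rho(y,P_y)\le(8c+1)+(16c+4)=r$.

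In both cases $|U|\ge|V|/8$.

**Charge.** By (1), the changes in the estimated quantities sum to at most $2/R$, giving charge at most $4$. At most $m^2$ links involve a cluster containing $z$, and each has charge at most $(2/m)^2$. ∎

### A.4 Proof of Theorem 1

We may assume $k\le\lceil\log_2\log_2n\rceil$, since $n^{2^{-k}}\le2$ at that value.

**Number of blocks.** All proxies built in an iteration of step 2 consist of records of the current $V_i$, so $U\subseteq V_i$. Unless the algorithm aborts, $|U|\ge16^{-k}|V_i|/8$. Each value of $i$ therefore takes at most
$$q=1+\lceil8\cdot16^k\log n\rceil=O(\log^5n)$$
iterations. Since $m_k>n$, no proxy can reach size $m_k$. Every iteration with $i=k-1$ thus ends in outcome (a) of GROW, and the records are partitioned into at most $kq$ blocks.

The number of draws and the number of candidates per draw are $(n\lambda)^{O(1)}$. By the choice of $\lambda$, with probability at least $1-\beta$ all draws are accurate and no exceptional event of Lemma 2 occurs. In that case the algorithm does not abort.

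**Accuracy at one scale.** Work on this event. Each iteration calls GROW at most $2k$ times, so the slack never exceeds $16k$ and Lemma 3 applies.

Consider a block produced by GROW. A near pair has $\rho(P_x,P_y)\le2r+1$, so its edge is kept. A kept edge has $\rho(x,y)\le4r+2<H$. Hence every block is solved.

Matched pairs in step 3 have $\rho\le1/3$. Let $x,y$ lie in different blocks with $\rho(x,y)\le1/6$. This pair has loss zero, so one endpoint is matched. Say that $x$ is matched to $x'$ in the block of $y$. Then $\rho(x',y)\le1/2$, so $x'$ equals $y$ or is adjacent to it. We conclude that:

- every edge of $G_R$ has $D<HR$;
- every pair with $D\le R/6$ is joined by a path of at most two edges in $G_R$.

**Privacy at one scale.** The following bounds hold on every transcript. The anchors of $V_i$ have a common size $p\ge m_i^3/2$ and come from at most $q$ families. Thus $\sum_{x\in V_i}P_x(z)^2\le q/p$.

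A graph returned by GROW has degree at most $2bm_i^3\le4bp$. Checking its edges has charge at most
$$\sum_{\{x,y\}}\big(P_x(z)+P_y(z)\big)^2\le2\cdot4bp\cdot q/p=8bq.$$
Each matching in step 3 has charge at most $36$. The total charge is therefore at most
$$\Gamma=O\big(kq(kbJ^2+bq)+k^2q^2\big)=b\,\lambda^{O(1)}.$$
Also $\sqrt b=O\big(J+n^{1/(2^{k+1}-2)}\big)=O\big(Jn^{2^{-k}}\big)$. By Lemma 1, the algorithm is $(\epsilon,\delta)$-DP at every scale
$$R\ge R_0:=8\lambda\sqrt\Gamma\log(1/\delta)/\epsilon,$$
and $R_0\le\epsilon^{-1}n^{2^{-k}}\lambda^{O(1)}\log(1/\delta)$.

**All scales.** Let $I=1+\lceil\log_2(6\Phi)\rceil$, and replace $(\epsilon,\delta,\beta)$ above by $(\epsilon/I,\delta/I,\beta/I)$. Run the algorithm at $R=2^iR_0$ for $0\le i<I$. The largest scale is at least $6\Phi$. If a run aborts or the union of the graphs is disconnected, output a fixed metric. Basic composition gives $(\epsilon,\delta)$-DP.

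With probability at least $1-\beta$, all runs succeed. Every edge is then at least as long as its true distance, so $\hat D\ge D$. For a pair $x,y$, the least scale $R\ge6D(x,y)$ is at most $\max(R_0,12D(x,y))$. Hence
$$\hat D(x,y)\le2HR\le24H\,D(x,y)+2HR_0.\qquad∎$$

### A.5 Proof of Theorem 2

We use the theorem of Erdős & Sachs (1963): for all integers $\Delta,t\ge3$, there is a $\Delta$-regular graph of girth at least $t$ on at most $\Delta^{O(t)}$ vertices. Passing to the bipartite double cover, we may take it to be bipartite.

Set $S=\lceil4K\rceil+2$ and $g=\lfloor n^{2^{-C_1S}}\rfloor$ for a large constant $C_1$. Put
$$\Delta_j=g^{4^j}\ \ (1\le j\le S),\qquad\Delta=\sum_j\Delta_j,\qquad R=\lceil g^{1/3}/\epsilon\rceil.$$
Take a bipartite $\Delta$-regular graph of girth greater than $4S$ on at most $n$ vertices. Pad it to $n$ vertices with isolated ones, and let $h$ be its graph distance. Suppose for contradiction that $a\le R$.

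**A random metric.** Independently for each edge $e$, choose a *level* $j$ with probability $\Delta_j/\Delta$. Also choose an independent *bias* $\theta_e\in(0,1)$ with density $1/(\pi\sqrt{\theta(1-\theta)})$. The *owner* of $e$ is its left endpoint if $j$ is odd, and its right endpoint otherwise. Given the biases, draw independent bits $\xi_{u,e,i}\sim\mathrm{Bernoulli}(\theta_e)$ for every vertex $u$ and $1\le i\le2R$.

For each orientation $(x,y)$ of an edge $e$ of level $j$, define
$$w_{xy}(u)=\begin{cases}R(j-1)+\sum_i\xi_{u,e,i}&\text{if }x\text{ owns }e,\\ Rj&\text{otherwise.}\end{cases}$$
In both cases $R(j-1)\le w_{xy}(u)\le R(j+1)$. Let $h_{xy}(u)$ be the graph distance from $u$ to $x$ after deleting $e$, and set
$$f_{xy}(u)=\big(w_{xy}(u)-2R\,h_{xy}(u)\big)_+,$$
$$D(u,v)=\max\Big\{4R\min(h(u,v),S),\ \max_{(x,y)}|f_{xy}(u)-f_{xy}(v)|\Big\}.$$
This is a metric, being the maximum of a metric and several pseudometrics. All the $f_{xy}$ take values in $[0,R(S+1)]$. So the diameter is $4RS\le n/\epsilon$, and $D(u,v)=4RS$ whenever $h(u,v)\ge S$.

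Now let $0<h(u,v)<S$, and consider the unique shortest path from $u$ to $v$. If it avoids $\{x,y\}$, then
$$|f_{xy}(u)-f_{xy}(v)|\le2R+2Rh(u,v)\le4Rh(u,v).$$
If it traverses $(x,y)$, the girth forces $h_{xy}(v)>S$, and so $f_{xy}(v)=0$. This proves the following description.

(∗) *$D(u,v)$ is the maximum of $4Rh(u,v)$, the values $f_{xy}(u)$ over path edges oriented away from $u$, and the values $f_{xy}(v)$ over path edges oriented away from $v$.*

In particular, an edge of level $1$ has $D=4R$, and an edge of level $S$ has $D\ge SR$.

**Few records see each bit.** Fix a level $j$ and a vertex $x$ on the side that owns that level. Let $E_x$ be the set of level-$j$ edges at $x$, and let $d_x=|E_x|$. Call a path starting at $x$ *descending* if its $i$-th edge has level at most $j-i$ for every $i$. The trivial path is descending. Call $u$ *active* if it is the end of a descending path.

We claim that for inactive $u$, the metric $D$ does not depend on the bits $\xi_{u,e,i}$ with $e\in E_x$. These bits enter only the values $f_{xy}(u)$ with $\{x,y\}\in E_x$. By (∗), such a value matters only on a shortest path from $u$ that traverses $(x,y)$.

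Read the first part of that path backwards, from $x$ to $u$. It is not descending, so for some $i\ge1$ its $i$-th edge has level at least $j-i+1$. Orient this edge away from $u$ as $(x',y')$. Then $x'\ne x$ and
$$f_{x'y'}(u)\ge\big(R(j-i)-2R(h(u,x)-i)\big)_+\ge\big(R(j+1)-2Rh(u,x)\big)_+\ge f_{xy}(u),$$
whatever the bits are. The term $f_{xy}(u)$ can therefore be dropped from (∗), which proves the claim.

Let $\mu_x$ count the descending paths. Since $\sum_{i\le t}\Delta_i\le2\Delta_t$,
$$\mathbb E\mu_x\le\sum_{t=0}^{j-1}\prod_{i=1}^t2\Delta_{j-i}\le2^S\Delta_j^{1/3}.$$
Conditionally on any given path being descending, $d_x$ has mean at most $\Delta_j$. Jensen's inequality gives
$$\mathbb E\big[\mu_x\sqrt{d_x}\big]\le2^S\Delta_j^{5/6}.\tag{4}$$

**Interpolating between levels.** Let $F_e=\mathbb 1[\hat D(e)<SR]$. For $\theta\in[0,1]$, let $G_j(\theta)$ be the probability that $F_e=1$ when $e$ is assigned level $j$ and bias $\theta$, averaged over all edges $e$. Since $4KR+a<SR$, accuracy gives $G_1(0)\ge2/3$ and $G_S(1)\le1/3$.

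Because ownership alternates, level $j$ with bias $1$ gives the same values $w_{xy},w_{yx}$ as level $j+1$ with bias $0$. Thus $G_j(1)=G_{j+1}(0)$, and
$$\sum_{j=1}^S|G_j(1)-G_j(0)|\ge1/3.\tag{5}$$

Put $\zeta_{u,e,i}=(\xi_{u,e,i}-\theta_e)/\sqrt{\theta_e(1-\theta_e)}$. Given the level and bias of $e$, differentiating the Bernoulli likelihood gives
$$\frac{d}{d\theta}\mathbb EF_e=\frac1{\sqrt{\theta(1-\theta)}}\sum_{u,i}\mathbb E[F_e\zeta_{u,e,i}].$$
The factor in front is $\pi$ times the density of the bias. Let $\mathcal O$ be the owning side for level $j$, excluding the padding, so that the graph has $\Delta|\mathcal O|$ edges. Integrating over $\theta$ and summing over edges yields
$$\Delta_j|\mathcal O|\big(G_j(1)-G_j(0)\big)=\pi\sum_{x\in\mathcal O}\sum_{u,i}\mathbb EY_{x,u,i},\qquad Y_{x,u,i}=\sum_{e\in E_x}F_e\zeta_{u,e,i}.\tag{6}$$

**Applying privacy.** Condition on all levels and biases, and write $Y=Y_{x,u,i}$. If $u$ is inactive, the output is independent of the bits that appear in $Y$, so $\mathbb EY=0$.

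Otherwise, resample the bits $(\xi_{u,e,i})_{e\in E_x}$. This changes only the coordinates of $u$, each by at most $1$, and so produces a neighboring metric. Define $Y'$ like $Y$, using the output on this neighbor and the original variables $\zeta$. These variables are independent with mean $0$ and variance $1$, and they are independent of that output. Hence $\mathbb EY'=0$ and $\mathbb E|Y'|\le\sqrt{d_x}$.

Given both sets of bits, $Y$ and $Y'$ are the same function of the respective outputs. This function is bounded in absolute value by $\Lambda=\sum_{e\in E_x}|\zeta_{u,e,i}|$, and $\mathbb E\Lambda\le d_x$. For any function $\varphi$ of the output with values in $[0,\Lambda]$, DP implies
$$|\mathbb E\varphi-\mathbb E'\varphi|\le(e^\epsilon-1)\mathbb E'\varphi+\delta\Lambda,$$
where $\mathbb E'$ refers to the neighbor. Apply this to the positive and negative parts, and average over the bits. Using $\delta\le\epsilon/\sqrt n$, we obtain
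$$|\mathbb EY|\le2\epsilon\sqrt{d_x}+2\delta d_x\le4\epsilon\sqrt{d_x}.$$

There are at most $\mu_x$ active vertices and $2R$ values of $i$. So (4) and (6) give
$$|G_j(1)-G_j(0)|\le8\pi R\epsilon\,2^S\Delta_j^{-1/6}\le16\pi\,2^Sg^{-1/3}.$$
For $n\ge2^{2^{CK}}$ with $C$ large, this is less than $1/(3S)$, contradicting (5). Therefore $a>R\ge n^{2^{-CK}}/\epsilon$. ∎

**Proof of Remark 3.** The construction uses finitely many metrics. Realize each neighboring pair among them on $n+1$ points, placing the two versions of the moved record at distance $1$. Let $\mathcal Y$ be the disjoint union of these spaces, at mutual distance $4RS$.

By Solecki (2005), every finite metric space $\mathcal Y$ lies in a finite metric space $\mathcal Y'$ such that every partial isometry of $\mathcal Y$ extends to an isometry of $\mathcal Y'$. Embed $\mathcal Y'$ isometrically in $\ell_\infty^{|\mathcal Y'|}$. Given an algorithm for records in this space, first apply a uniformly random isometry of $\mathcal Y'$ to its input. On datasets in $\mathcal Y$, the output law now depends only on the distance matrix. Accuracy and privacy on the metrics of the construction are retained, so the proof above applies. ∎

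### A.6 Proof of Theorem 3

**Upper bound.** We may assume $k\le\lceil\log_2n\rceil$. Work at scale $R$ with $H=4k+1$ and $\lambda=\lceil C\log(n/\beta)\rceil$.

Given weights $w_e$ on pairs, sample a whole matching with probability proportional to $\exp(\lambda\sum_ew_e)$, where the sum is over its edges. Deleting $e$ shows that $e$ is present with probability at most $e^{\lambda w_e}$. Adding $e$ shows that both its endpoints are unmatched with probability at most $e^{-\lambda w_e}$. Outside an event of probability $n^2e^{-\lambda/4}$, matched pairs thus have $w_e\ge-1/4$, and pairs of unmatched records have $w_e\le1/4$.

Let $V$ be the set of records not yet in a block, with $N=|V|$. Every graph on $V$ has a subgraph with $O(N^{1+1/k})$ edges that stretches distances by at most $2k-1$ (Althöfer et al., 1993). Take as candidates the $(2k-1)$-th powers of all graphs on $V$ with at most that many edges. There are $\exp(O(N^{1+1/k}\log n))$ candidates.

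For a candidate, the *violation* of an edge is $(\rho-4k)_+$, and that of a non-edge is $(2-\rho)_+$. Its loss is the largest total violation of a set of disjoint pairs. A spanner of the graph $\{\rho\le2\}$ gives a candidate of loss zero. Select a candidate with probability proportional to $\exp(-\lambda n^{1/k}\cdot\text{loss})$. Its loss is at most $N/16$, except with probability $e^{-\lambda/32}$.

Now sample a matching with $w_e$ equal to the violation minus $1/2$. It has at most $N/4$ pairs, and the candidate solves the set of unmatched records. Repeating gives $O(\log n)$ blocks. Join the blocks as in Algorithm 1, using sampled matchings with $w_e=1/2-(6\rho(e)-1)_+$.

Every loss and every matching weight changes by $O(1/R)$ between neighbors. The procedure is therefore pure DP with parameter $O(\lambda n^{1/k}\log^2n/R)$. Combining scales as in Appendix A.4 proves the upper bound.

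**Lower bound.** Let $S=\lceil K\rceil+2$ and $\Delta=\lfloor n^{1/(C_1K)}\rfloor\ge6$. Take a $\Delta$-regular graph of girth greater than $S+1$ on $N\le n$ vertices, and pad it with isolated vertices. Set $R=\Delta/(16S\epsilon)$. For each edge subset $F$, let $D_F=R\min(h_F,S)$, where $h_F$ is the graph distance using $F$. If $a\le R$, an accurate output determines $F$.

Represent each record $x$ by the vector $(D_F(x,v))_v\in[0,RS]^n$ in the maximum norm. Moving the $N$ non-padding records along line segments joins any two of these metrics by at most $N\lceil RS\rceil$ neighboring steps. Group privacy gives
$$\tfrac23\,2^{N\Delta/2}e^{-\epsilon N\lceil RS\rceil}\le1.$$
This implies $\epsilon\lceil RS\rceil\ge\Delta/4$, contradicting $\epsilon\lceil RS\rceil\le\Delta/16+1$. Hence $a>R\ge n^{1/(CK)}/(CK\epsilon)$. ∎
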